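# A Short Proof of Adaptive Bootstrap Consistency in Mediation Analysis

Claude

*Autonomous unpublished manuscript*

**Summary.** Mediation analysis asks whether an exposure acts on an outcome by way of an intermediate variable. In a linear structural equation model the answer depends on a product of two regression coefficients, and the ordinary bootstrap for this product fails when both vanish. He, Song and Xu (2024) repaired it with a pre-test. Their main theorem states that the resulting adaptive bootstrap is consistent at every parameter value, also under root-$n$ perturbations. We give a short, self-contained proof. One exact formula covers both regressions, the sample, the resample and the standard errors, and the perturbations cancel from it. The fourth moments used in the original argument are not needed. That argument also relies on two other unlisted conditions, which are automatic when the errors are independent of the regressors. We weaken one of them, and show that the theorem is false if either is omitted.

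*Keywords:* Bootstrap; Composite hypothesis; Mediation analysis; Partial regression

## 1. Introduction

A mediation analysis isolates the part of an exposure's effect that reaches the outcome through a mediator (Baron and Kenny, 1986). In the linear structural equation model (SEM), this part is proportional to $\alpha\beta$, where $\alpha$ is the exposure–mediator coefficient and $\beta$ is the mediator–outcome coefficient. The null set $\{\alpha\beta=0\}$ consists of two crossing lines. At the crossing, the gradient of the product vanishes and the usual tests, such as that of Sobel (1982), are conservative (MacKinnon et al., 2002).

The failure of the bootstrap at a zero gradient has a long history, and Babu (1984) and Chen and Fang (2019) give corrections. Kojevnikov (2026) develops a general conditional theory that includes this case. McKeague and Qian (2015) handled a different non-regular problem by placing a pre-test inside the bootstrap. He, Song and Xu (2024), henceforth HSX, introduced such an adaptive bootstrap for the product of coefficients (PoC), and Chen et al. (2024) extended it to quantile effects.

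The main result of HSX is their Theorem 2, on the consistency of this procedure. Theirs is the only proof of it that we know. It rests on three auxiliary lemmas, concerning partial regression, projection coefficients and standard errors. The sample and the resample are then expanded separately, and the estimated residuals split the second expansion into eight empirical process terms. One could instead quote the consistency of the pairs bootstrap (Freedman, 1981), but that moves the regression analysis into a citation, and it assumes fourth moments and a fixed law.

In this paper, we replace these steps with one calculation, based on three observations.

1. Once the covariates are partialled out, the estimation error is a ratio involving only variables whose law is free of $n$. The local model therefore needs no separate treatment.
2. Under the joint law of the data and the resampling, bootstrap averages obey the same elementary bounds as sample averages. Both estimators can thus be expanded around the *true* coefficient at once, and no estimated residual has to be expanded.
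3. Conditioning on the data is then needed only in the last step, for the mean of one fixed function.

The ingredients are classical. Partialling out is due to Frisch and Waugh (1933) and Lovell (1963); see Ding (2021) for standard errors and Robinson (1988) for the resulting product-form remainder. Expanding twice around the truth and subtracting is the usual proof of the bootstrap delta method (van der Vaart, 1998, Section 23.2). Cheng and Huang (2010) and Bücher and Kojadinovic (2019) discuss the passage between joint and conditional laws. The identity in Lemma 5(3) and the outline of the pre-test argument come from HSX, and we prove both here.

Section 2 describes the model and the statistic. Section 3 states the results, and Section 4 discusses them. All proofs are in the Supplementary Material below. Section and theorem numbers of HSX refer to the arXiv version.

*Notation.* We write $Pf=\int f\,dP$. The empirical measure is $\mathbb P_n$, and $\mathbb P_n^*$ is the empirical measure of $n$ observations drawn from the sample with replacement. Put $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ and $\mathbb G_n^*=\sqrt n(\mathbb P_n^*-\mathbb P_n)$. The symbols $\Pr$, $\mathrm E$, $o_P$ and $O_P$ refer to the joint law of the data and the resampling, while $\Pr^*$ is probability given the data.

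## 2. Testing for a Mediation Effect

*The Local Model.* Let $(S,X,\epsilon_M,\epsilon_Y)$ have a fixed law $P$. Here $S$ is the exposure, $X$ is a covariate vector containing the intercept, and the two errors are independent of each other. We observe $n$ independent copies of $(S,X,M,Y)$, where

$$M=\alpha_nS+X^\top\alpha_X+\epsilon_M,\qquad Y=\beta_nM+X^\top\beta_X+\tau S+\epsilon_Y, \tag{1}$$

with $\alpha_n=\alpha+b_\alpha/\sqrt n$ and $\beta_n=\beta+b_\beta/\sqrt n$. We take $P\epsilon_Y^2>0$, since otherwise the $t$-statistic for $\beta$ is undefined.

Let $\tilde X=(X^\top,S)^\top$. Write $S_\perp$ for the population least squares residual of $S$ on $X$, and $M_{\perp'}$ for that of $M$ on $\tilde X$. The following is Condition 1 of HSX.

**Condition 1.**

- (C1.1) $\mathrm E(\epsilon_M\mid X,S)=0$ and $\mathrm E(\epsilon_Y\mid X,S,M)=0$.
- (C1.2) The second moment matrix of $(X^\top,M,S)^\top$ is finite and positive definite.
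- (C1.3) The variables $\epsilon_M$, $\epsilon_Y$, $S_\perp$, $M_{\perp'}$, $\epsilon_MS_\perp$ and $\epsilon_YM_{\perp'}$ are square integrable.

By (C1.1), $M_{\perp'}=\epsilon_M$. Hence both equations in (1) have the form

$$B=\gamma_nA+W^\top u+\epsilon,\qquad A=R+W^\top v_n, \tag{2}$$

with non-random $u$ and $v_n$, under the following dictionary.

| Equation | $B$ | $A$ | $W$ | $R$ | $\epsilon$ | $\gamma_n$ | $\gamma$ |
|---|---|---|---|---|---|---|---|
| Mediator | $M$ | $S$ | $X$ | $S_\perp$ | $\epsilon_M$ | $\alpha_n$ | $\alpha$ |
| Outcome | $Y$ | $M$ | $\tilde X$ | $\epsilon_M$ | $\epsilon_Y$ | $\beta_n$ | $\beta$ |

In each row, the law of $(W,R,\epsilon)$ does not depend on $n$, and Condition 1 gives

$$P(WR)=P(W\epsilon)=0,\quad P(R\epsilon)=0,\quad P(WW^\top)\succ0,\quad PR^2>0,\quad P\epsilon^2>0. \tag{3}$$

A quantity defined for (2) receives the subscript $\alpha$ or $\beta$ when we refer to a particular row.

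*The Adaptive Bootstrap Statistic.* In the least squares regression of $B$ on $(A,W)$ under $\mathbb P_n$, let $\hat\gamma$ be the coefficient of $A$ and $\hat\epsilon$ the residual. Let $\hat R$ be the residual of $A$ on $W$. Residuals are regarded as functions of one observation, with the fitted coefficients held fixed. Set

$$\hat\sigma^2=\mathbb P_n\hat\epsilon^2/\mathbb P_n\hat R^2,\qquad T=\sqrt n\,\hat\gamma/\hat\sigma .$$

Using $\mathbb P_n^*$ in place of $\mathbb P_n$ defines $\hat\gamma^*$, $\hat R^*$, $\hat\sigma^*$ and $T^*$. Further, let

$$\mathbb Z^*=\frac{\mathbb G_n^*(\hat\epsilon\hat R^*)}{\mathbb P_n^*\{(\hat R^*)^2\}},\qquad I^*=\mathrm I\big\{\max(|T_\alpha|,|T_\alpha^*|,|T_\beta|,|T_\beta^*|)\le\lambda_n\big\}.$$

The statistic of HSX is

$$U^*=(\hat\alpha^*\hat\beta^*-\hat\alpha\hat\beta)(1-I^*)+n^{-1}\big(b_\alpha\mathbb Z_\beta^*+b_\beta\mathbb Z_\alpha^*+\mathbb Z_\alpha^*\mathbb Z_\beta^*\big)I^*. \tag{4}$$

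If a design matrix is singular or a standard error is zero, these quantities may be given arbitrary values. The proof shows that this has probability tending to zero.

## 3. Consistency of the Adaptive Bootstrap

*Limit of the PoC Statistic.* Put $\psi=R\epsilon/PR^2$ and $\Psi=(\psi_\alpha,\psi_\beta)^\top$, and let $Z=(Z_\alpha,Z_\beta)^\top\sim N\{0,P(\Psi\Psi^\top)\}$. Define

$$\begin{array}{lll}
c_n=\sqrt n, & g(z)=\alpha z_\beta+\beta z_\alpha, & \text{if }(\alpha,\beta)\ne(0,0),\\[2pt]
c_n=n, & g(z)=b_\alpha z_\beta+b_\beta z_\alpha+z_\alpha z_\beta, & \text{if }(\alpha,\beta)=(0,0).
\end{array} \tag{5}$$

The quantity to be bootstrapped is $\Delta_n=c_n(\hat\alpha\hat\beta-\alpha_n\beta_n)$.

The next condition is not listed by HSX. It asks for no more than their proof uses (Remark 1), and neither part can be dropped (Proposition 3).

**Condition 2.**

- (C2.1) For each row, $P\|W\epsilon\|^p+P\|WR\|^q<\infty$ for some $p,q\in[1,2]$ with $1/p+1/q=3/2$.
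- (C2.2) The distribution function $F$ of $g(Z)$ is continuous.

**Theorem 1 (Asymptotic Property).** *Under model (1), Condition 1 and (C2.1), $\Delta_n$ converges in distribution to $g(Z)$.*

*The Main Theorem.* The adaptive bootstrap reproduces this limit in both regimes of (5).

**Theorem 2 (Adaptive Bootstrap Consistency).** *Let $\alpha,\beta,b_\alpha,b_\beta$ be any real numbers, and let model (1) satisfy Conditions 1 and 2. If $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$, then*

$$\sup_{x\in\mathbb R}\big|{\Pr}^*(c_nU^*\le x)-\Pr(\Delta_n\le x)\big|\to0\quad\text{in probability}. \tag{6}$$

**Remark 1.** Since $WR$ is always integrable, (C2.1) holds with $(p,q)=(2,1)$ whenever $P\|W\epsilon\|^2<\infty$. HSX use this stronger property in their Section C.2, where they apply the central limit theorem to $\mathbb G_n(\epsilon_MX)$ and treat the outcome equation analogously. They use (C2.2) to pass from weak convergence to (6), as explained in their Section A. Their Section C.3 also treats $\mathbb G_n^*(XX^\top)$ and $\mathbb G_n^*(S_\perp^2)$ as bounded in probability. That step calls for fourth moments and has no counterpart here.

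Condition (C2.2) holds whenever $\epsilon_MS_\perp$ is not almost surely zero. Indeed, $Z_\alpha$ is then non-degenerate, and so is $Z_\beta$, because $P(\epsilon_M^2\epsilon_Y^2)=P\epsilon_M^2\,P\epsilon_Y^2>0$. The two are independent, because $P(\psi_\alpha\psi_\beta)=0$ by (C1.1). Thus $g(Z)$ is either a non-degenerate normal variable or $(Z_\alpha+b_\alpha)(Z_\beta+b_\beta)-b_\alpha b_\beta$, and it has no atoms.

In particular, *if each error is independent of $(X,S)$, then Condition 2 follows from Condition 1.*

**Remark 2.** The display in Theorem 2 of HSX is centred at $\alpha\beta$, whereas its proof is centred at $\alpha_n\beta_n$, as we are. The two agree when $b_\alpha=b_\beta=0$, the case used for testing. In general, $c_n(\alpha_n\beta_n-\alpha\beta)$ tends to $\alpha b_\beta+\beta b_\alpha$ in the first regime of (5), and equals $b_\alpha b_\beta$ in the second. By Theorems 1 and 2, the version centred at $\alpha\beta$ holds exactly when this shift is zero.

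*The Role of Condition 2.* With arbitrary heteroskedasticity, Condition 1 alone does not imply (6).

**Proposition 3.** *Let $\lambda_n$ be as in Theorem 2.*

1. *There is a model satisfying Condition 1 and (C2.1) for which (6) fails.*
2. *For every $p\in[1,4/3)$, there is a model for which (6) fails although Condition 1 and (C2.2) hold and $P\|W\epsilon\|^p+P\|WR\|^p<\infty$ in both rows.*

Since (C2.1) allows $p=q=4/3$, the constant $3/2$ in it cannot be increased.

## 4. Discussion

The proof separates the regression from the non-regularity. Least squares enters only through Lemma 5, which makes no distinction between null cases. The zero gradient and the pre-test only select the polynomial $g$ in (5). The same argument therefore applies to any estimators that satisfy the conclusions of Lemma 5. Condition (C2.1) is sharp in the sense of Proposition 3, but we do not claim that it is necessary for each individual law.

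---

# Supplementary Material

Section A lists the standard facts that we use. Section B contains the complete proofs of Theorems 1 and 2. Section C gives the counterexamples, which play no part in those proofs.

## A. Conventions and Standard Facts

Our claims concern only the law of the data at each $n$. We may therefore build all samples from one i.i.d. sequence with law $P$. Besides the strong law of large numbers, the central limit theorem, Slutsky's lemma and the continuous mapping theorem, we use two textbook results (van der Vaart, 1998, Proposition 2.27 and Lemma 2.11).

*Lindeberg's theorem.* For each $n$, let $V_{n1},\dots,V_{nn}$ be i.i.d. square integrable random vectors. Suppose that $\mathrm{cov}(V_{n1})\to\Sigma$ and that $\mathrm E[\|V_{n1}\|^2\,\mathrm I\{\|V_{n1}\|>\delta\sqrt n\}]\to0$ for every $\delta>0$. Then $n^{-1/2}\sum_i(V_{ni}-\mathrm EV_{ni})$ converges in distribution to $N(0,\Sigma)$.

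*Pólya's theorem.* If distribution functions converge weakly to a continuous distribution function, then they converge uniformly.

## B. Proofs of Theorems 1 and 2

### B.1. Preliminaries

Throughout, $\mathbb Q$ stands for either $\mathbb P_n$ or $\mathbb P_n^*$. The two lemmas below are proved in Section B.4. The first is a weak form of the Marcinkiewicz–Zygmund law; see Csörgő and Rosalsky (2003) for limit laws of bootstrap sums.

**Lemma 4.** *Let $Pf=0$ and $P|f|^p<\infty$, where $1\le p\le2$. Then $\mathbb Qf=O_P(n^{1/p-1})$. If $p<2$, then $\mathbb Qf=o_P(n^{1/p-1})$.*

**Lemma 5.** *Under Condition 1, the following hold for each equation (2).*

1. *Both $\hat\gamma$ and $\hat\gamma^*$ converge in probability to $\gamma$. Both $\hat\sigma$ and $\hat\sigma^*$ converge in probability to $\sigma=(P\epsilon^2/PR^2)^{1/2}>0$.*
2. *Under (C2.1), $\sqrt n(\hat\gamma-\gamma_n)=\mathbb G_n\psi+o_P(1)$ and $\sqrt n(\hat\gamma^*-\hat\gamma)=\mathbb G_n^*\psi+o_P(1)$.*
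3. *With probability tending to one, $\mathbb Z^*=\sqrt n(\hat\gamma^*-\hat\gamma)$.*

By (C1.3) and Lemma 4 with $p=2$, both $\mathbb G_n\Psi$ and $\mathbb G_n^*\Psi$ are $O_P(1)$.

### B.2. Proof of Theorem 1

Let $(\mathbb Z_\alpha,\mathbb Z_\beta)=\sqrt n(\hat\alpha-\alpha_n,\hat\beta-\beta_n)$. Then

$$\sqrt n(\hat\alpha\hat\beta-\alpha_n\beta_n)=\alpha_n\mathbb Z_\beta+\beta_n\mathbb Z_\alpha+n^{-1/2}\mathbb Z_\alpha\mathbb Z_\beta .$$

In both regimes of (5), Lemma 5(2) therefore gives

$$\Delta_n=g(\mathbb G_n\Psi)+o_P(1). \tag{7}$$

The central limit theorem and the continuity of $g$ complete the proof. ∎

### B.3. Proof of Theorem 2

By Lemma 5(2), both $\hat\gamma$ and $\hat\gamma^*$ equal $\gamma+O_P(n^{-1/2})$. By Lemma 5(1), it follows that $T$ and $T^*$ are $O_P(1)$ if $\gamma=0$, whereas $|T|/\sqrt n\to|\gamma|/\sigma>0$ in probability if $\gamma\ne0$.

*Case 1:* $(\alpha,\beta)\ne(0,0)$. Since $\lambda_n/\sqrt n\to0$, with probability tending to one we have $I^*=0$ and, by Lemma 5(3),
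$$\sqrt nU^*=\hat\alpha\,\mathbb Z_\beta^*+\hat\beta^*\mathbb Z_\alpha^*.$$

*Case 2:* $(\alpha,\beta)=(0,0)$. Since $\lambda_n\to\infty$, with probability tending to one we have $I^*=1$ and
$$nU^*=g(\mathbb Z_\alpha^*,\mathbb Z_\beta^*).$$

In both cases, Lemma 5 yields the analogue of (7):

$$c_nU^*=g(\mathbb G_n^*\Psi)+r_n,\qquad r_n=o_P(1). \tag{8}$$

We now condition on the data. By the strong law, the following holds almost surely: the covariance of $\Psi$ under $\mathbb P_n$ tends to $P(\Psi\Psi^\top)$, and for all $\delta>0$ and all integers $K$,

$$\limsup_n\,\mathbb P_n\big[\|\Psi\|^2\,\mathrm I\{\|\Psi\|>\delta\sqrt n\}\big]\le P\big[\|\Psi\|^2\,\mathrm I\{\|\Psi\|>K\}\big].$$

The right side vanishes as $K\to\infty$. Lindeberg's theorem thus gives the bootstrap central limit theorem of Bickel and Freedman (1981):

$$\mathbb G_n^*\Psi\to Z\ \text{ in distribution under }{\Pr}^*,\ \text{ almost surely}. \tag{9}$$

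For any $\delta>0$, (8) implies

$$\begin{aligned}
\sup_x|{\Pr}^*(c_nU^*\le x)-F(x)|\le{}&\sup_x|{\Pr}^*\{g(\mathbb G_n^*\Psi)\le x\}-F(x)|\\
&+{\Pr}^*(|r_n|>\delta)+\sup_x\{F(x+\delta)-F(x)\}.
\end{aligned}$$

The first term tends to zero almost surely, by (9), continuous mapping and Pólya's theorem. The second has expectation $\Pr(|r_n|>\delta)\to0$. The third is arbitrarily small for small $\delta$, by (C2.2). So the left side tends to zero in probability.

Finally, $\sup_x|\Pr(\Delta_n\le x)-F(x)|\to0$ by Theorem 1 and Pólya's theorem. This proves (6). ∎

### B.4. Proofs of the Lemmas

*Proof of Lemma 4.* For integrable $h$,

$$\mathrm E|\mathbb Qh-Ph|\le2P|h|,\qquad \mathrm E(\mathbb Qh-Ph)^2\le2Ph^2/n. \tag{10}$$

The first bound holds because every sampled or resampled point has law $P$. The second holds because sampling and resampling each contribute at most $Ph^2/n$ to the variance.

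Let $K=n^{1/p}$. Apply the second bound to $f\,\mathrm I\{|f|\le K\}$ and the first to $f\,\mathrm I\{|f|>K\}$. This gives

$$n^{1-1/p}\,\mathrm E|\mathbb Qf|\le\Big(2P\big[K^{p-2}f^2\,\mathrm I\{|f|\le K\}\big]\Big)^{1/2}+2P\big[K^{p-1}|f|\,\mathrm I\{|f|>K\}\big].$$

Both integrands are at most $|f|^p$, and both tend to zero pointwise if $p<2$. Dominated convergence and Markov's inequality finish the proof. ∎

*Proof of Lemma 5.* Consider the $\mathbb Q$-inner product of the residuals of $f$ and $h$ on $W$:

$$\langle f,h\rangle=\mathbb Q(fh)-\mathbb Q(fW^\top)\{\mathbb Q(WW^\top)\}^{-1}\mathbb Q(Wh). \tag{11}$$

By Lemma 4 with $p=1$, the second moments of $(W,R,\epsilon)$ under $\mathbb Q$ converge in probability to those under $P$. By (3), the inverse in (11) then exists with probability tending to one, and

$$\langle R,R\rangle\to PR^2>0,\qquad\langle\epsilon,\epsilon\rangle\to P\epsilon^2>0,\qquad\langle R,\epsilon\rangle\to0$$

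in probability. Adding a linear function of $W$ to either argument leaves (11) unchanged. Hence (2) gives $\langle A,A\rangle=\langle R,R\rangle$ and

$$\min_w\,\mathbb Q\big[\{B-(\gamma_n+t)A-W^\top w\}^2\big]=\langle\epsilon-tR,\epsilon-tR\rangle .$$

Write $(\gamma_{\mathbb Q},\sigma_{\mathbb Q})$ for $(\hat\gamma,\hat\sigma)$ or $(\hat\gamma^*,\hat\sigma^*)$, according to the choice of $\mathbb Q$. Minimizing this quadratic in $t$ gives the exact formula

$$\gamma_{\mathbb Q}-\gamma_n=\frac{\langle R,\epsilon\rangle}{\langle R,R\rangle},\qquad\sigma_{\mathbb Q}^2=\frac{\langle\epsilon,\epsilon\rangle}{\langle R,R\rangle}-(\gamma_{\mathbb Q}-\gamma_n)^2. \tag{12}$$

*Part (1).* This follows from (12) and the three limits above.

*Part (2).* The exponents $p$ and $q$ in (C2.1) are not both 2. By Lemma 4,

$$\|\mathbb Q(WR)\|\,\|\mathbb Q(W\epsilon)\|=o_P(n^{1/p+1/q-2})=o_P(n^{-1/2}),\qquad\mathbb Q(R\epsilon)=O_P(n^{-1/2}).$$

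Thus (11) and (12) give $\sqrt n(\gamma_{\mathbb Q}-\gamma_n)=\sqrt n\,\mathbb Q\psi+o_P(1)$. Since $P\psi=0$, the case $\mathbb Q=\mathbb P_n$ is the first claim. Subtracting it from the case $\mathbb Q=\mathbb P_n^*$ gives the second.

*Part (3).* The function $\hat R^*$ is linear in $(A,W)$, so $\mathbb P_n(\hat\epsilon\hat R^*)=0$ by the normal equations. Now take $\mathbb Q=\mathbb P_n^*$. Then $\mathbb P_n^*\{(\hat R^*)^2\}=\langle R,R\rangle$ and, by (12),

$$\mathbb P_n^*(\hat\epsilon\hat R^*)=\langle\hat\epsilon,A\rangle=\langle\epsilon-(\hat\gamma-\gamma_n)R,\,R\rangle=(\hat\gamma^*-\hat\gamma)\langle R,R\rangle .$$

Substituting into the definition of $\mathbb Z^*$ proves the claim. ∎

## C. Proof of Proposition 3

In both examples, $\beta=1$ and all other coefficients in (1), including $b_\alpha$ and $b_\beta$, are zero. Let $\epsilon_Y\sim N(0,1)$, let $J\sim\mathrm{Bernoulli}(1/2)$, and let $\xi_1,\xi_2,\xi_3$ be uniform on $\{-1,1\}$, all independent.

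Formula (12) and Lemma 5(1) need only Condition 1. They show that $\hat\beta$ and $\hat\beta^*$ tend to 1 in probability. They also show that, with probability tending to one, $I^*=0$ and $U^*=\hat\alpha^*\hat\beta^*-\hat\alpha\hat\beta$.

*Part (1).* Take $X=1$, $S=J\xi_1$ and $\epsilon_M=(1-J)\xi_2$. Condition 1 and (C2.1) hold. Since $S\epsilon_M=0$, formula (12) gives

$$n\,\alpha_{\mathbb Q}\beta_{\mathbb Q}=-\{2+o_P(1)\}\,(\sqrt n\,\mathbb QS)(\sqrt n\,\mathbb Q\epsilon_M).$$

The argument for (9) applies to $h=\sqrt2(S,\epsilon_M)^\top$. Conditioning on the data in the joint characteristic function then shows that $(\mathbb G_nh,\mathbb G_n^*h)$ converges in distribution to $(N,N')$, a pair of independent standard bivariate normal vectors. Unconditionally, therefore,

$$n\hat\alpha\hat\beta\xrightarrow{d}-N_1N_2,\qquad nU^*\xrightarrow{d}-(N_1N_2'+N_1'N_2+N_1'N_2').$$

The distance in (6) is invariant under a common rescaling. If (6) held, taking expectations would force these two limits to have the same law. But their variances are 1 and 3.

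*Part (2).* As in Athreya (1987), the failure comes from rare large observations. Choose $a\in(3/8,1/2)$ with $2ap<1$, and let $n_k=2^{4^k}$ for $k\ge1$. Independently of the variables above, let $L=n_k^a$ with probability $1/n_k$ for each $k$, and let $L=1$ otherwise. Then $PL^{2p}<\infty$. Set

$$X=(1,X_1)^\top,\qquad X_1=L\xi_3,\qquad S=L^J\xi_1,\qquad\epsilon_M=L^{1-J}\xi_2 .$$

The variables $1,X_1,S,\epsilon_M$ are orthogonal and bounded in absolute value by $L$. Also $\mathrm E(\epsilon_M\mid X,S)=0$, $S_\perp=S$ and $|S\epsilon_M|=L$. So Condition 1 and the stated $p$th moment bounds hold, and (C2.2) holds by Remark 1.

The averages $\mathbb QS$, $\mathbb Q\epsilon_M$ and $\mathbb Q(S\epsilon_M)$ are $O_P(n^{-1/2})$. With $\kappa=1/(PS^2\,PX_1^2)$, formula (12) therefore gives

$$\alpha_{\mathbb Q}\beta_{\mathbb Q}=-\{\kappa+o_P(1)\}\,\mathbb Q(X_1S)\,\mathbb Q(X_1\epsilon_M)+O_P(n^{-1/2}). \tag{13}$$

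Let $n=n_k\to\infty$, and call an observation *large* if $L\ge n^a$. This has probability $\{1+o(1)\}/n$. Every other observation has $L^2\le n^{a/2}$, because $n_{k-1}=n^{1/4}$. By symmetry and (10), the observations that are not large contribute $O_P(n^{(a-1)/2})=o_P(n^{-1/4})$ to each of the two averages in (13). Consider two events.

- Let $\Omega_0$ be the event that no observation is large. Then $\Pr(\Omega_0)\to e^{-1}$. On $\Omega_0$ the resample contains no large observation either, so (13) gives $\sqrt nU^*\,\mathrm I\{\Omega_0\}=O_P(1)$.
- Let $\Omega_1$ be the event that exactly two observations are large, that both have $L=n^a$, and that their values of $J$ differ. Then $\Pr(\Omega_1)\to1/(4e)$. Since $2a-1>-1/4$, on $\Omega_1$ both sample averages in (13) have absolute value $n^{2a-1}\{1+o_P(1)\}$. Hence $|\Delta_n|=\{\kappa+o_P(1)\}n^{4a-3/2}$ on $\Omega_1$.

As $4a-3/2>0$, we can choose $t_n\to\infty$ with $t_n=o(n^{4a-3/2})$. Then $\liminf\Pr(|\Delta_n|>t_n)\ge1/(4e)$, whereas ${\Pr}^*(\sqrt n|U^*|>t_n)\,\mathrm I\{\Omega_0\}\to0$ in probability. On $\Omega_0$, the distance in (6) is therefore at least $1/(8e)-o_P(1)$. Since $\Pr(\Omega_0)\to e^{-1}$, (6) fails. ∎
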